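\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Which Multi-Sided Markets Always Have a Stable Matching?\\ A Dichotomy for Additive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which types of multi-sided markets are guaranteed to have a stable matching when preferences are additive, acceptability is pairwise, and each agent joins at most one team. A type is a fixed connected graph on the sides, together with arcs that record which sides have preferences over which of their neighbors. We show that the guarantee holds exactly when any two sides whose arcs point towards each other are joined by a path that has no side branch and no bypass. In that case, a stable matching can be found in polynomial time. For every other type, deciding existence is NP-complete, even for lexicographic preferences with lists of length at most four. The dividing line is the same for weak stability. If all preferences are mutual, the only types with a guarantee are the chains studied by Mordig et al.\ (2021). We also confirm their suspicion that PhD markets with incompatible advisor pairs are NP-complete, even when the only rule is that the two supervisors are different people. Finally, we prove a second dichotomy, for weak stability in markets with complete lists and sides of equal size.
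\end{abstract}

\section{Introduction}
Many markets form teams rather than pairs. A doctoral project may need a student, two supervisors, a grant and a laboratory. Two-sided markets always have a stable matching \citep{gs}, and \citet{knuth} asked how far this extends to more sides. The known answers treat one preference structure at a time. In particular, \citet{mordig} show that stable matchings exist when the sides form a chain, such as advisors, students and co-advisors, and each side cares only about its neighbors. This leaves a designer unable to tell whether the guarantee survives a third supervisor, a scarce resource, or a rule on who may supervise together.

We answer this question for all markets with additive preferences, pairwise acceptability constraints and unit quotas, on any connected graph of sides. We describe the type of a market by a \emph{diagram}, whose edges carry the acceptability constraints and whose arcs carry the preferences. Stable matchings are guaranteed exactly for the diagrams that we call \emph{dumbbells} (Theorem~\ref{thm:main}). A dumbbell consists of a chain with an arbitrary graph attached at each end, where all preferences in the attached graphs point away from the chain. For each fixed dumbbell we give a polynomial-time algorithm. For every other diagram we prove that existence is NP-complete, using a single reduction. For example, advisors and co-advisors may each need several scarce resources without harm to the guarantee, but one such resource for the students destroys it.

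We also settle the problem of incompatible advisor pairs left open by \citet{mordig}. It is NP-complete for every nontrivial compatibility rule on finitely many types of professors, and for the rule that the two supervisors must differ (Theorem~\ref{thm:pairs}). Lastly, for complete lists and sides of equal size, we classify the diagrams that guarantee a weakly stable matching (Theorem~\ref{thm:complete}).

Most earlier results on three or more sides are negative. Stable matchings may fail to exist \citep{alkan}, and existence is NP-complete for general preferences \citep{ng} and for consistent ones \citep{huang}. With complete lists, \citet{danilov} proves existence if two of three sides care primarily about each other, whereas cyclic priorities give counterexamples \citep{boros}. When each side ranks only the next side of a directed cycle, weak stability is NP-complete. This is due to \citet{biro} for three sides and incomplete lists, and to \citet{lam} for longer cycles and for complete lists. Directed cycles are one family of diagrams in our classification. Our result on complete lists combines the padding gadget of \citet{lam} with the idea of running the Gale--Shapley algorithm along a tree, which appears in \citet{lichtman}. Graphs of sides have also been studied under transferable utility \citep{atay}.

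The positive results closest to ours concern chains. Besides \citet{mordig}, they include the supply chain networks of \citet{ostrovsky} and the stable flows of \citet{fleiner}. Along the chain of a dumbbell, our algorithm is deferred acceptance as in these works. At the ends, it checks that resources suffice when a position is first filled, in the spirit of weak stability under distributional constraints \citep{kamada}; see \citet{garrido} for another model with shared resources. PhD markets are also related to dual markets with couples. These are tractable when couples have sub-responsive and sub-complete preferences, and NP-hard when each couple may list arbitrary pairs; see \citet{csaji} and the references there. In our hardness result, students only rank individual professors, and pairs are excluded by one common rule.

\section{Multi-sided matching markets}\label{sec:model}
A \emph{diagram} $(G,D)$ consists of a connected simple graph $G$ on the \emph{sides} $1,\dots,n$ and a set $D$ of \emph{arcs} $(i,j)$, where $ij$ is an edge of $G$. An edge may carry zero, one or two arcs.

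A \emph{market} on this diagram has disjoint sets of agents $S_1,\dots,S_n$, each of size at most $N$. For each edge $ij$, it has a set of \emph{acceptable} pairs in $S_i\times S_j$. For each arc $(i,j)$, every $x\in S_i$ has a rational value $u_x(y)$ for each acceptable partner $y\in S_j$. Where there is no arc, we set the values to zero. A \emph{team} is a tuple $t\in S_1\times\dots\times S_n$ that is acceptable on every edge. Its member $x=t_i$ receives utility $\sum_{j:(i,j)\in D}u_x(t_j)$, and prefers any team to being single. A \emph{matching} is a set of disjoint teams.

Preferences are \emph{consistent} if each side has a priority order on its outgoing arcs, and each agent strictly ranks its partners along each arc and compares teams lexicographically. Weighting ranks by powers of $N+1$ shows that consistent preferences are additive.

\begin{definition}
Let $\mu$ be a matching and $t$ a team. An edge $ij$ is \emph{kept} if $t_i$ and $t_j$ are teammates in $\mu$. The connected components of the kept edges partition the members of $t$ into \emph{groups}. The team $t$ \emph{blocks} $\mu$ if no member is worse off in $t$ than in $\mu$, and every group has a member who is strictly better off. It \emph{strongly blocks} $\mu$ if all members are strictly better off. A matching is \emph{stable} if no team blocks it, and \emph{weakly stable} if no team strongly blocks it.
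\end{definition}

In words, agents who already work together may move together, provided that one of them gains. Every stable matching is weakly stable.

The PhD market has the diagram $A\leftrightarrow S\leftrightarrow C$, with consistent preferences in which students put advisors first. Incompatible advisor pairs add an edge $AC$ without arcs. In both cases we recover the usual notion: $(a,s,c)$ blocks if and only if $s$ is better off and each of $a,c$ either keeps $s$ or prefers $s$ to its current situation. Indeed, a student is never indifferent between two teams, and a group without $s$ consists of professors whose student changes.

For sides $p\ne q$, let $K(p,q)$ be the component of $G-p$ that contains $q$.

\begin{definition}
Side $p$ \emph{faces} side $q$ if there is an arc from $p$ into $K(p,q)$. A path in $G$ is \emph{bare} if its edges are bridges of $G$ and its inner vertices have degree two in $G$. A diagram is a \emph{dumbbell} if any two sides that face each other are joined by a bare path.
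\end{definition}

\begin{theorem}\label{thm:main}
Fix a diagram.
\begin{enumerate}
\item[(a)] If it is a dumbbell, every market on it has a stable matching, and one can be found in polynomial time.
\item[(b)] Otherwise, some market on it has no weakly stable matching. Deciding whether a stable matching exists is NP-complete, and so is deciding whether a weakly stable matching exists.
\end{enumerate}
Part (b) holds for consistent preferences in which each agent has at most four acceptable partners on each adjacent side. For stability, the priority orders may be prescribed arbitrarily. For weak stability, they are chosen according to the diagram.
\end{theorem}

Both parts start from the following lemma. We say that a side \emph{separates} two other sides if it lies on every path between them.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(i)] A dumbbell has a bare path, possibly a single side, such that no side outside the path faces a side on it. We call this path the \emph{spine}.
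\item[(ii)] Any other diagram has three distinct sides $p,q,r$ such that $p$ and $q$ face each other and none of the three separates the other two.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose first that no two sides face each other. If $p$ faces $q$ and $q$ faces $r$, then $p\notin K(q,r)$. Hence $K(q,r)\cup\{q\}$ is connected in $G-p$, and $K(q,r)\subsetneq K(p,q)$. The relation of facing therefore has no cycle. Some side is faced by nobody, and we take it as the spine.

Otherwise, choose $p,q$ facing each other at maximum distance, and take the bare path between them. Suppose that a side $i$ outside this path faces a side on it. Then $i$ faces every side on the path. Every route from $i$ enters the path at the same endpoint, say $p$. Thus $K(q,i)=K(q,p)$, so $i$ and $q$ face each other. They are farther apart than $p$ and $q$, a contradiction.

(ii) Let $p,q$ face each other without being joined by a bare path, and take a shortest path between them. If an inner vertex has degree at least three, it has a neighbor $r$ outside the path, and this $r$ works. Otherwise some edge of the path lies on a cycle, which then contains the whole path. Any third side $r$ on this cycle works.
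\end{proof}

\section{Dumbbell markets}
In this section we prove Theorem~\ref{thm:main}(a). Let $v_0,\dots,v_m$ be the spine. Agents of side $v_h$ have \emph{level} $h$. If $m\ge1$, delete the spine edges and let $L$ and $R$ be the components containing $v_0$ and $v_m$. If $m=0$, let $L$ contain all sides and let $R=\{v_0\}$.

A \emph{left kit} consists of one agent from each side of $L$ and is acceptable on all edges within $L$. It belongs to its member of level $0$. \emph{Right kits} are defined in the same way for $R$ and level $m$. The algorithm maintains a collection of kits. An agent outside the spine is \emph{free} if it is in none of them. A kit is \emph{available} if all its members outside the spine are free.

A \emph{branch} is a pair $(i,K)$, where $K$ is a component of $G-i$ that does not meet the spine. By Lemma~\ref{lem:structure}(i), every arc leaving a side $i$ outside the spine enters a branch $(i,K)$. An \emph{upgrade} of a kit at $(i,K)$ replaces its agents on $K$ by agents who are free or already in this kit. The result must be a kit, and its member on side $i$ must get strictly more value from its arcs into $K$.

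\subsection{Dumbbell algorithm}
Proposals travel along the spine from left to right. An agent of level $0$ needs a kit before it can propose, and an agent of level $m$ needs one in order to keep a proposal. The two ends behave differently: resources on the left can be released and reassigned, whereas on the right they are only used up.

Each spine agent is \emph{idle}, \emph{active} or \emph{retired}, and passes through these states in that order. An agent of level $h<m$ keeps a list of its acceptable partners of level $h+1$, sorted by non-increasing value. When $y$ rejects $x$, agent $x$ deletes $y$ from its list. A retiring agent gives up its left kit if its level is $0$, and otherwise rejects the agent it holds.

\medskip\noindent\textbf{Algorithm 1 (Dumbbell algorithm).} Start with no kits and all spine agents idle. Apply the following rules in any order until none applies.
\begin{enumerate}
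\item An idle agent of level $0$ that has an available left kit takes one and becomes active.
\item A left kit that has an upgrade is upgraded.
\item An active agent $x$ of level less than $m$, who is not held and has a nonempty list, proposes to the first agent $y$ on the list. If $y$ is idle, it holds $x$ and becomes active. If $y$ is active and values $x$ strictly more than the agent it holds, it rejects that agent and holds $x$. In all other cases, $y$ rejects $x$.
\item An active agent of level less than $m$, who is not held and has an empty list, retires.
\item An active agent of level $m$ without a right kit takes an available one and upgrades it for as long as possible. If none is available, it retires.
\end{enumerate}
Return the teams formed by the chains of held proposals and the kits at their ends.
\medskip

Termination is shown together with the running time below. We first record what holds at the end.

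\begin{lemma}\label{lem:end}
The output $\mu$ is a matching. Its matched spine agents are the active ones, and its single agents outside the spine are the free ones. Moreover:
\begin{enumerate}
\item[(i)] if a matched agent $y$ has rejected $x$, then $y$ values the agent it finally holds at least as much as $x$;
\item[(ii)] a right kit that is available at the end was available at the start of every application of rule 5;
\item[(iii)] no kit of $\mu$ has an upgrade.
\end{enumerate}
\end{lemma}
\begin{proof}
A held agent is active, since it cannot retire while it is held. An active agent of positive level holds exactly one agent, and an active agent of level $0$ has a left kit. At the end, every active agent of level less than $m$ is held by exactly one agent, and every active agent of level $m$ has a right kit. So the active agents and their kits form disjoint teams.

The value that an active agent assigns to the agent it holds never decreases, which gives (i). On $R\setminus\{v_m\}$, the set of free agents can only shrink from one rule application to the next. This gives (ii), and also (iii) for right kits. For left kits, (iii) holds because rule 2 no longer applies.
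\end{proof}

\begin{lemma}\label{lem:branch}
Suppose that $t$ blocks the output $\mu$. Then every group of matched members of $t$ contains a spine agent that gets strictly more value from one of its arcs along the spine. If $t_{v_0}$ is single, all members of $t$ on $L$ are single. The same holds for $t_{v_m}$ and $R$.
\end{lemma}
\begin{proof}
We claim that there is no branch $(i,K)$ such that $t_i$ is matched and gets more value from its arcs into $K$ in $t$ than in $\mu$. Otherwise, choose one with $|K|$ minimum.

Let $j\in K$. Side $i$ is connected to the spine in $G-j$, so every branch $(j,K')$ avoids $i$ and satisfies $K'\subsetneq K$. All arcs leaving $j$ enter such branches. By minimality, no matched member of $t$ on $K$ is better off. The group of such a member contains somebody who is better off, so it extends outside $K$ and contains $t_i$. Hence each member of $t$ on $K$ is free or lies in the kit of $t_i$. These members give an upgrade, contrary to Lemma~\ref{lem:end}(iii).

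By the claim, a matched member can be better off only through an arc along the spine. This proves the first statement. In particular, the group of a matched member on $L$ reaches the spine and therefore contains $t_{v_0}$. The argument for $R$ is the same.
\end{proof}

\begin{theorem}
The dumbbell algorithm returns a stable matching.
\end{theorem}
\begin{proof}
Suppose that $t$ blocks $\mu$, and write $x_h=t_{v_h}$. Call $h$ a \emph{break} if $h=m$ or the edge $v_hv_{h+1}$ is not kept. We show by induction that every break $h$ has the following property: $h<m$, and $x_{h+1}$ has rejected $x_h$. Since $m$ is a break, this is a contradiction.

Suppose first that $x_h$ is single. Then $x_h$ is not idle at the end. For $h=0$, rule 1 would otherwise apply, by Lemma~\ref{lem:branch}. For $h>0$, the index $h-1$ is a break, so $x_h$ has received a proposal. Hence $x_h$ has retired. If $h=m$, it did so under rule 5. But the restriction of $t$ to $R$ was then available, by Lemmas~\ref{lem:branch} and~\ref{lem:end}(ii). So $h<m$, and $x_h$ retired with an empty list. In particular, $x_{h+1}$ has rejected it.

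Now suppose that $x_h$ is matched. Spine edges are bridges, so its group meets the spine in an interval $x_g,\dots,x_h$. Values do not change on the edges within this interval. If $g>0$, then $g-1$ is a break, so $x_g$ has rejected $x_{g-1}$. By Lemma~\ref{lem:end}(i), $x_g$ does not gain on its left edge. Lemma~\ref{lem:branch} leaves only one possibility: $h<m$, and $x_h$ values $x_{h+1}$ strictly more than its partner of level $h+1$ in $\mu$. Then $x_{h+1}$ came earlier on the list of $x_h$, and has rejected it.
\end{proof}

\paragraph{Running time}
Rules 1, 4 and 5 apply at most once per agent, and rule 3 at most once per acceptable pair. Kits and upgrades can be found by enumerating at most $N^n$ tuples. It remains to bound the length of a consecutive run of upgrades at one end.

The \emph{depth} of a side is its distance from the spine. The value that an agent gets from within a kit has at most $N^n$ possibilities. Let its \emph{score} be the position of its current value among them, in increasing order. An upgrade at $(i,K)$ raises a score on side $i$. Apart from that, it affects only the sides in $K$, which are deeper than $i$. So the vector of total scores, indexed by depth, increases lexicographically. This vector has at most $n$ entries, each an integer between $0$ and $nN^{n+1}$. For a fixed diagram, the run therefore has polynomial length. This proves Theorem~\ref{thm:main}(a).

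\section{All other markets}
We now prove Theorem~\ref{thm:main}(b). We construct markets in which agents compete only on the three sides $p,q,r$ of Lemma~\ref{lem:structure}(ii). The difficulty is that side $r$ may or may not have relevant preferences. If it has none, a matching is free to award each agent of that side to any claimant. We need a construction in which this freedom does not help.

A \emph{triple system} is a set $E\subseteq X\times Y\times Z$, with $X,Y,Z$ disjoint, in which each element strictly ranks the triples containing it. Let $M$ be a set of disjoint triples. A triple $f\notin M$ is \emph{beaten at} $x\in f$ if $x$ lies in a triple of $M$ that it prefers to $f$. We call $M$ a \emph{kernel} if every $f\notin M$ is beaten at some element. We call it a \emph{weak kernel} if every $f\notin M$ is beaten in $X\cup Y$ or has its $Z$-element covered by $M$. Every kernel is a weak kernel. Two triples with the same $Z$-element are \emph{paired}.

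From now on, $\Phi$ is a CNF formula with at most three literals per clause and at most three occurrences of each variable. Satisfiability of such formulas is NP-complete \citep{tovey}. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:triples}
From $\Phi$ one can construct in polynomial time a triple system with these properties.
\begin{enumerate}
\item[(i)] Distinct triples share at most one element. If every two of $x\in X$, $y\in Y$, $z\in Z$ lie in a common triple, then $(x,y,z)\in E$.
\item[(ii)] Each element lies in at most four triples, and each element of $Z$ in at most two. Each element of $X\cup Y$ lies in at most one triple that is paired.
\item[(iii)] If $\Phi$ is satisfiable, there is a kernel. Otherwise, there is no weak kernel.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:hard}
Fix a diagram that is not a dumbbell, and priority orders for its sides. From $\Phi$ one can construct in polynomial time a market with consistent preferences and lists of length at most four that has a stable matching if and only if $\Phi$ is satisfiable. For suitable priority orders, it has no weakly stable matching when $\Phi$ is unsatisfiable.
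\end{proposition}
\begin{proof}
Take $p,q,r$ from Lemma~\ref{lem:structure}(ii) and call them \emph{terminals}. A component of $G-\{p,q,r\}$ is \emph{pendant} if it is adjacent to only one terminal. The \emph{center} consists of the terminals and the other components. No terminal separates the other two. So every two terminals are adjacent to each other or to a common component, and the center is connected. Since $p$ and $q$ face each other, each has an arc into the center. Call priority orders \emph{suitable} if both $p$ and $q$ put such an arc first.

\emph{Construction.} Let $S_p=X$, $S_q=Y$ and $S_r=Z$. Every other side $i$ has one agent $(i,e)$ for each $e\in E$. Let $t^e$ be the tuple consisting of $e$ and all agents $(i,e)$. Its restriction to a component of $G-\{p,q,r\}$ is the \emph{$e$-copy} of that component. A pair on an edge of $G$ is acceptable if it occurs in some $t^e$.

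An agent $(i,e)$ has one acceptable partner on each adjacent side, so it is indifferent between all its teams. For a terminal agent $x$, the acceptable partners on any adjacent side correspond bijectively to the triples containing $x$, by Lemma~\ref{lem:triples}(i). Along each of its arcs, $x$ ranks them as it ranks those triples.

\emph{Teams.} On each component, a team uses a single copy. The triple of this copy contains the team's members on all adjacent terminals. So every two of the three terminal members lie in a common triple. By Lemma~\ref{lem:triples}(i), they form a triple $e$, and the team agrees with $t^e$ on the center. On a pendant component at its terminal member $x$, the team may use the $e'$-copy for any $e'\ni x$. Such a copy occurs only in teams containing $x$. Hence two teams are disjoint if and only if their triples are.

\emph{Satisfiable formulas.} Let $M$ be a kernel. Form a team for each $e\in M$, giving each terminal agent its favorite copy of every pendant component at its side. Consider any team $t$, with triple $f$. If $f\in M$, the center lies within one group, and nobody in that group is better off. If $f\notin M$, then $f$ is beaten at some $x$. No edge at $x$ within the center is kept, so the group of $x$ consists of $x$ and possibly some matched agents in pendant components. These agents are indifferent, and $x$ gains along none of its arcs. In neither case does $t$ block.

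\emph{Unsatisfiable formulas.} Let $\mu$ be any matching, and let $M$ be its set of triples. As $M$ is not a weak kernel, some $f\notin M$ is not beaten in $X\cup Y$ and has an uncovered $Z$-element. Consider the members of $t^f$ in the center. Each is single, or is an agent of $X\cup Y$ that gains along all its arcs into the center, of which there is at least one.

Complete these members to a team as follows. A single terminal agent uses the $f$-copies of its pendant components, which are unused. A matched terminal agent keeps its current copies. This team blocks $\mu$ for all priority orders.

Alternatively, a matched terminal agent $x\in f$ lies in at least two triples, so it can take an unused copy of each pendant component. Now all members outside $X\cup Y$ are single. Under suitable priority orders, the matched members are still better off, and the team strongly blocks $\mu$.
\end{proof}

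Both decision problems are in NP, since there are at most $N^n$ teams to check. This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Mutual preferences}
If every edge carries both arcs, any two sides face each other. Such a diagram is a dumbbell exactly when all edges are bridges and all degrees are at most two.

\begin{corollary}
If every edge carries both arcs, then all markets on the diagram have a stable matching if and only if $G$ is a path. For every other $G$, deciding existence is NP-complete.
\end{corollary}

\citet{mordig} let a tuple outside the matching block if each edge is kept or is a blocking pair. The corollary also holds for this definition. Indeed, such a tuple blocks in our sense, and the first blocking team constructed for unsatisfiable formulas is of this kind.

\paragraph{Incompatible advisor pairs}
Adding the edge $AC$ to the PhD diagram gives a triangle that is not a dumbbell. So Theorem~\ref{thm:main} shows NP-completeness for arbitrary incompatibilities. The restrictions that \citet{mordig} have in mind are much more special: the supervisors should be different people, or come from different countries. Our triple system covers these as well.

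A \emph{compatibility rule} is a finite bipartite graph between advisor types and co-advisor types. We assume that it has no isolated vertices, since professors of an isolated type can be deleted. Two professors are compatible if their types are adjacent. The proof of the next theorem is in Appendix~\ref{app:pairs}.

\begin{theorem}\label{thm:pairs}
Consider PhD markets with consistent preferences and incomplete lists, and fix a compatibility rule. If the rule is a complete bipartite graph, a stable matching always exists. Otherwise, deciding existence is NP-complete. It is also NP-complete when the only restriction is that a professor, who has one position in each role, cannot fill both roles for the same student.
\end{theorem}

\section{Complete markets}
A market is \emph{complete} if all sides have size $N$ and all pairs are acceptable. Following the literature on such markets, we consider weak stability, which then depends on $D$ but not on $G$. A matching that is not perfect is strongly blocked by a team of single agents, so we only consider perfect matchings.

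A \emph{closed tree} is a nonempty set $T$ of sides such that no arc leaves $T$, and the arcs within $T$ are the two orientations of the edges of a tree on $T$. A side without outgoing arcs is a closed tree by itself.

We need a strengthened form of the reduction of \citet{lam}. It uses their gadget and is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:cycle}
Fix $k\ge3$. From $\Phi$ one can compute a polynomially bounded $N_0$ and, for each $N\ge N_0$, a complete market with strict rankings on the directed $k$-cycle, in time polynomial in $|\Phi|$ and $N$. The agents of each side are numbered $1,\dots,N$, and the following holds.
\begin{enumerate}
\item[(i)] If $\Phi$ is satisfiable, some perfect matching contains every team in which no member is worse off than in that matching.
\item[(ii)] Otherwise, every perfect matching is strongly blocked by a team whose members have numbers at most $N_0$.
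\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:complete}
Fix a diagram. If it has a closed tree, every complete market on it has a weakly stable matching, and one can be found in polynomial time. Otherwise, some complete market on it has none, and deciding existence is NP-complete, even for consistent preferences with suitable priority orders.
\end{theorem}
\begin{proof}
Let $T$ be a closed tree. Break ties and compute a two-sided stable matching on each tree edge. These matchings are perfect, so they combine into $N$ disjoint tuples on $T$, which we extend arbitrarily to teams. In a strongly blocking team, the member of each side in $T$ gains along some arc. This selects $|T|$ arcs on $|T|-1$ edges, which is impossible if $|T|=1$. Otherwise, two of the arcs lie on the same edge and give a two-sided blocking pair, a contradiction.

Now suppose that there is no closed tree. In a strongly connected digraph without directed cycles of length at least three, every arc has its reverse and the underlying graph is a tree. So every strong component of $D$ without outgoing arcs contains a directed cycle of length at least three. Choose one cycle in each. Let $\delta(i)<n$ be the directed distance from side $i$ to the chosen cycles. Let $\varphi(i)$ be the next side on the cycle of $i$ if $\delta(i)=0$, and the next side on a shortest path to the cycles otherwise. Each side $i$ puts the arc $(i,\varphi(i))$ first.

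On each chosen cycle, use the rankings of Lemma~\ref{lem:cycle}, with a common $N$ that exceeds every $N_0$ by at least $n$. Number the agents of the remaining sides as well. If $\delta(j)>0$, all agents of side $j$ rank side $\varphi(j)$ in numerical order, best first. Fix one chosen cycle $C_0$ and a side $i_0$ on it. Along each arc from $i_0$ that leaves $C_0$, the agent numbered $a$ ranks the agent numbered $a$ first. All remaining rankings are strict and arbitrary.

If $\Phi$ is satisfiable, take the matching of Lemma~\ref{lem:cycle}(i) on $C_0$. Extend the tuple whose member on side $i_0$ has number $a$ by the agents numbered $a$ on all sides outside $C_0$. In a strongly blocking team, nobody loses along their first arc. So its members on $C_0$ are already teammates. Its member on side $i_0$ then keeps its partners on $C_0$, and already has its first choices elsewhere. It is not better off, so the matching is weakly stable.

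If $\Phi$ is unsatisfiable, consider any perfect matching. Choose $t_i$ on each cycle by Lemma~\ref{lem:cycle}(ii). We choose the other members in order of increasing $\delta$, so that $t_i$ has number at most $N-n+\delta(i)$. Suppose that $t_{\varphi(j)}$ has number $a<N$. Among the first $a+1$ agents of side $j$, one has a partner on side $\varphi(j)$ with number greater than $a$. Take this agent as $t_j$. Every member of $t$ gains along its first arc, so $t$ strongly blocks.
\end{proof}

\section{Conclusion}
For additive preferences and unit quotas, every fixed diagram either guarantees a stable matching that can be found in polynomial time, or has an NP-complete existence problem. The first case is that of dumbbells. With complete lists and weak stability, closed trees take their place.

Several questions remain. The exponent in our running time depends on the diagram, and we have not tried to reduce it. We have not treated quotas, or markets in which only some edges must have complete lists. Finally, Theorem~\ref{thm:complete} concerns guarantees for all additive preferences. Prescribing the priority orders can give further guarantees, as the theorem of \citet{danilov} shows, and we do not classify the orders that do so.

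\appendix
\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:triples}]
By complementing variables, we may assume that each has at most one negative occurrence. We describe the triples as the edges of a simple bipartite graph, whose color classes are $X$ and $Y$. Two edges that we declare paired share a $Z$-element. Every other edge has a $Z$-element of its own.

For each variable, take a cycle with edges $b_1,\dots,b_{10}$. The common vertex of $b_k$ and $b_{k+1}$ prefers $b_k$, with indices read cyclically. Assign the positive occurrences of the variable to distinct edges among $b_1,b_3,b_5$, and its negative occurrence to $b_8$.

For each clause, take a cycle with edges $d_1,\dots,d_6$, where again $d_k$ is preferred to $d_{k+1}$. Add the following edges.
\begin{itemize}
\item An edge $e$ joins the common vertex of $d_1,d_2$ to a new vertex $w$. The common vertex ranks $d_1>e>d_2$.
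\item An edge $f$ joins the common vertex of $d_4,d_5$ to another new vertex. The common vertex ranks $d_4>f>d_5$. The edges $e$ and $f$ are paired, and their $Z$-element ranks them arbitrarily.
\item For each literal $\ell$ of the clause, a path with edges $g_\ell,h_\ell$, in this order, leads from $w$ through two new vertices. Its middle vertex prefers $h_\ell$. Vertex $w$ ranks all $g_\ell$ above $e$. The edge $h_\ell$ is paired with the edge assigned to this occurrence of $\ell$, and their $Z$-element prefers the latter.
\end{itemize}
The graph consists of even cycles with trees attached, so it is bipartite. Property (ii) is immediate. Two edges paired with each other are disjoint, so distinct triples share at most one element. Suppose that $xy$ is an edge, that $x,z$ lie in a triple $\beta$, and that $y,z$ lie in a triple $\gamma$. No edge joins the two members of a pair: they lie in different components, or are $e$ and $f$. So $\beta=\gamma=(x,y,z)$, which proves (i).

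\emph{From an assignment to a kernel.} Put into $M$ the odd edges $b_k$ of each true variable and the even edges of each false one. In each clause, take $d_2,d_4,d_6$, the edge $h_\ell$ for each false literal, and the favorite of $w$ among the edges $g_\ell$ of true literals. These triples are disjoint. Every unused cycle edge is beaten by its predecessor. An unused $h_\ell$ is beaten at its $Z$-element. An unused $g_\ell$ is beaten by $h_\ell$ or at $w$. Finally, $e$ is beaten at $w$, and $f$ is beaten by $d_4$.

\emph{From a weak kernel to an assignment.} Let $M$ be a weak kernel. An unpaired edge belongs to $M$ unless it is beaten at one of its endpoints. Set a variable to false if and only if its edge $b_8$ is in $M$. In that case, we successively get
\[
b_9\notin M,\quad b_{10}\in M,\quad b_1\notin M,\quad b_2\in M,\quad b_3\notin M,\quad b_4\in M,\quad b_5\notin M.
\]
So the edge assigned to a false literal is never in $M$.

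Suppose that all literals of some clause are false. Each $h_\ell$ of this clause is the first choice of both endpoints, and the edge paired with it is not in $M$. So all $h_\ell$ are in $M$, and no $g_\ell$ is. There are three cases.
\begin{itemize}
\item If $e\in M$, then $f,d_1,d_2\notin M$. This forces $d_3\in M$, $d_4\notin M$, $d_5\in M$, $d_6\notin M$ and $d_1\in M$.
\item If $f\in M$, then $e,d_4,d_5\notin M$. This forces $d_6\in M$, $d_1\notin M$, $d_2\in M$, $d_3\notin M$ and $d_4\in M$.
\item If neither is in $M$, their $Z$-element is uncovered. Both must be beaten at an endpoint, so $d_1,d_4\in M$. But $d_1\in M$ forces $d_2\notin M$, $d_3\in M$ and $d_4\notin M$.
\end{itemize}
Each case is contradictory, so the assignment satisfies $\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
The directed $k$-cycle is not a dumbbell, and its unique priority orders are suitable. Take the market of Proposition~\ref{prop:hard}, and equalize its sides by adding agents with no acceptable partners. Call this market, its agents and its lists \emph{old}. The \emph{successor} of an agent is its partner on the next side.

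Let $\lambda=(k-1)^2+1$. Each old agent $x$ gets a \emph{pool}, with $\lambda+1$ ordered members on the side of $x$ and $\lambda$ on each other side. The first member on the side of $x$ is $x$ itself, and all other members are new. The sides now have a common size $N_0$. Number these agents arbitrarily, and add further agents numbered $N_0+1,\dots,N$.

Each pool member lists the members of its pool on the next side, in pool order. An old agent puts its old list in front of them. Every agent, including those outside the pools, ends its list with all remaining agents of the next side in numerical order.

(i) Let $\mu_0$ be stable in the old market. Any old team outside $\mu_0$ has a member who is worse off. Otherwise it would block, because each group contains an agent that is single or changes its successor.

Extend $\mu_0$ to a perfect matching $\mu$ as follows. Remove $x$ from the order of its pool if $x$ is matched in $\mu_0$. Then, for $a=1,\dots,\lambda$, the $a$-th members of each pool form a team. Match the leftover agents in numerical order. A pool has at most one leftover member.

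Order the teams of $\mu$: first those of $\mu_0$, then the pool teams by increasing $a$, and then the leftover teams in numerical order. If a new agent strictly prefers somebody to its successor, that agent lies in an earlier team than its own.

Let $t$ be a team in which nobody is worse off. If $t$ has no old agent, the positions of its members' teams never increase around the cycle. They are therefore equal, and $t\in\mu$. Suppose next that $t$ contains an old agent $x$ whose successor in $t$ is not on its old list. Then $x$ is single in $\mu_0$ and keeps its successor in the first team of its pool. All other members of that team have their first choices, so $t$ is that team. In the remaining case, $t$ is a team of the old market in which nobody is worse off than in $\mu_0$. Hence $t\in\mu_0$.

(ii) This is the counting argument of \citet{lam}. Suppose that a perfect matching $\mu$ is not strongly blocked by any team of pool members. Let $x$ be an old agent whose successor is not on its old list. We claim that the team of $x$ lies within its pool. All positions below refer to this pool.

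Consider a member at position $b<\lambda$. Among the first $b+1$ members on the previous side, one has a successor outside the first $b$ positions. It therefore strictly prefers the given member to its successor. This also holds if it is $x$, by the choice of $x$.

Start from a member $y$ at position $a\le\lambda-(k-1)$ and take $k-1$ such steps backwards. We reach a member $y'$ on the side after $y$, at position at most $a+k-1$. The resulting team does not strongly block, so $y$ does not prefer $y'$ to its successor. Hence the successor of $y$ is in the pool, at position at most $a+k-1$. Applying this $k-1$ times, starting from $x$ at position $1$, proves the claim.

Now let an old agent have a successor $y$ on its old list. The team of $y$ contains two old agents, so it does not lie within the pool of $y$. By the claim, the successor of $y$ is on its old list too, and so on around the cycle. Thus the old agents with listed successors form a matching of the old market. If $\Phi$ is unsatisfiable, an old team strongly blocks this matching. Old lists come first in the rankings, so this team also strongly blocks $\mu$, a contradiction.
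\end{proof}

\section{Incompatible advisor pairs}\label{app:pairs}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
A complete rule imposes no restriction, so existence follows from \citet{mordig} or Theorem~\ref{thm:main}(a). Membership in NP is clear. For hardness, we turn the triple system of Lemma~\ref{lem:triples} into a PhD market.

The elements of $X$ are advisors and those of $Y$ are co-advisors. Each triple $f=(x,y,z)$ becomes a student $s_f$, for whom $x$ and $y$ are mutually acceptable partners. We call $(x,y)$ the student's \emph{own pair}. Elements of $X\cup Y$ rank students as they rank triples.

Let $\beta=(x,y,z)$ and $\gamma=(x',y',z)$ be paired, where $z$ prefers $\beta$. Add an advisor $a_z$ with the list $s_\beta>s_\gamma$. Add co-advisors $c_z$ and $c'_z$, who accept only $s_\beta$ and only $s_\gamma$, respectively. Student $s_\beta$ ranks $x>a_z$ and $c_z>y$. Student $s_\gamma$ ranks $a_z>x'$ and $c'_z>y'$.

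We require all own pairs and the pairs $(a_z,c_z)$, $(a_z,c'_z)$ to be compatible, and the pairs $(x,c_z)$, $(x',c'_z)$ to be incompatible. The two students then have the options
\[
s_\beta:\ (x,y)>(a_z,c_z)>[(a_z,y)],\qquad
s_\gamma:\ (a_z,c'_z)>[(a_z,y')]>(x',y'),
\]
where the pairs in brackets may or may not be compatible.

Any rule that is not complete can meet these requirements. Choose a nonadjacent advisor type $\alpha$ and co-advisor type $\kappa'$. Let $\kappa$ be a neighbor of $\alpha$, and $\alpha'$ a neighbor of $\kappa'$. Give type $\alpha$ to $X$, type $\kappa$ to $Y$, type $\alpha'$ to the new advisors and type $\kappa'$ to the new co-advisors. For the rule that supervisors must differ, let $c_z$ be the same professor as $x$, let $c'_z$ be the same as $x'$, and let all others be distinct. This is possible by Lemma~\ref{lem:triples}(ii). A professor who appears in only one role has an empty list in the other.

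It remains to show that a stable matching exists if and only if a kernel does.

Given a kernel $M$, assign the students of its triples to their own pairs. For each paired $\beta,\gamma$, add $(a_z,s_\gamma,c'_z)$ if $\beta\in M$, and $(a_z,s_\beta,c_z)$ otherwise. No team with $a_z$ blocks. Indeed, $s_\beta$ has $(a_z,c_z)$ or better, and either $s_\gamma$ or $a_z$ has its first choice. The own pair of a triple $f\notin M$ does not give a blocking team either. If $f$ is beaten in $X\cup Y$, a professor refuses it. Otherwise $f=\gamma$ with $\beta\in M$, and $s_\gamma$ has its first choice.

Conversely, take a stable matching. It uses no pair in brackets, since the student could switch to $c_z$ or $c'_z$ and keep the advisor. Let $M$ consist of the triples whose students have their own pairs. If $\beta\in M$, stability forces the team $(a_z,s_\gamma,c'_z)$, so $\gamma\notin M$. If $\beta\notin M$, it forces $(a_z,s_\beta,c_z)$. In particular, the triples of $M$ are disjoint.

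Let $f\notin M$. If $f=\gamma$ with $\beta\in M$, then $f$ is beaten at $z$. In all other cases, $s_f$ prefers its own pair to its current situation. By stability, one of the two professors in that pair has a student it prefers, so $f$ is beaten in $X\cup Y$. Hence $M$ is a kernel, and Lemma~\ref{lem:triples}(iii) completes the proof.
\end{proof}

\end{document}
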